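\documentclass[11pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{ON THE EXACT CONDITIONS FOR WELL-POSEDNESS\\ OF NONPARAMETRIC INSTRUMENTAL VARIABLE REGRESSION WITH SHAPE CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\footnotesize
We give a necessary and sufficient condition for nonparametric instrumental variable regression to be locally ill-posed under sign constraints on derivatives. With a compact operator, well-posedness is restored exactly when two derivatives whose orders have the same parity are given opposite signs. Without compactness, monotonicity or convexity alone can restore it, depending on the tail behaviour of the instrument. The parity condition also decides whether uniformly consistent estimation is possible. When it holds, we find the exact order of the modulus of continuity and of the minimax risk for a given mildly ill-posed design.

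\medskip
\noindent\textit{JEL Classification:} C13, C14, C26.

\noindent\textit{Keywords:} Instrumental Variable, Shape Constraints, Well-Posedness, Tail Dependence, Minimax Rate.
\end{abstract}

\section{Introduction}

Let $Y=\varphi_0(X)+U$, where the regressor $X$ has a density $f_X$ on $[0,1]$ and may be endogenous, and let $Z$ be an instrument with values in $(0,1)$. Nonparametric instrumental variable regression (NPIVR) recovers $\varphi_0$ from
\begin{equation}
E[Y-\varphi_0(X)\mid Z]=0. \label{NIVR}
\end{equation}
This inverse problem is typically ill-posed. The usual remedies are a compact parameter set (Newey and Powell (2003)) or regularisation (Hall and Horowitz (2005), Darolles, Fan, Florens, and Renault (2011), Chen and Pouzo (2012)). Economic theory seldom supplies the bounds or tuning parameters that these require. It often supplies the signs of some derivatives (Matzkin (1994)), which raises the question of whether signs can do the same job.

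Scaillet (2016, Proposition 1) gives a negative answer for several constraints. With a compact conditional expectation operator and bounded densities, the problem stays locally ill-posed under monotonicity, monotonicity with nonnegativity, convexity, and nonnegativity of higher derivatives. His proof adds to $\varphi_0$ a spike at an endpoint of the support. Chetverikov and Wilhelm (2017) show that, with a monotone instrument, a truncated $L^2$ norm of a monotone function is bounded by a multiple of the norm of its image. They do not need injectivity, but the truncation discards the endpoints. It is also classical that uniformly bounded sets of monotone or concave functions are compact, so that injective operators can be stably inverted on them (Tikhonov, Goncharsky, Stepanov, and Yagola (1995)). On rates, Chen and Reiss (2011) obtain minimax results over smoothness classes, Grasmair, Scherzer, and Vanhems (2013) combine constraints with a penalty and a source condition, and Jongbloed and van der Meulen (2009) study pointwise deconvolution of a concave distribution function.

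We replace the sufficient conditions of Scaillet (2016) by a necessary and sufficient one. It covers every finite list of sign constraints that involves a derivative, and every bounded injective conditional expectation operator. It concerns the full $L^2$ norm and uses no prior bound on $\varphi_0$. Section 2 proves this result. For compact operators it reduces to a parity rule. For other operators it involves tail dependence, and monotonicity alone restores well-posedness when, for example, the first stage is Gaussian on the logit scale. Section 3 shows that the parity rule separates the constraints under which an unregularised estimator is uniformly consistent from those under which no estimator is. Section 4 gives sharp rates under the parity rule. To our knowledge, the characterisation and the rates are new. The standard tools in the proofs are credited where we use them.

\section{Ill-posedness with sign constraints on derivatives}

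Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $L^2=L^2[0,1]$. Write $\langle\cdot,\cdot\rangle_Z$ and $\|\cdot\|_Z$ for those of $L^2(Z)$, the square integrable functions under the law of $Z$. Let $(A\varphi)(Z):=E[\varphi(X)\mid Z]$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\bigskip\noindent\textbf{Assumption 1:} \textit{The operator $A$ from $L^2$ to $L^2(Z)$ is bounded and injective.}\bigskip

Fix a finite set $S\subset\{0,1,2,\dots\}$ with largest element $k\ge1$, and signs $\sigma_m\in\{-1,1\}$ for $m\in S$. The parameter set is the closed convex cone
\[
\Theta:=\{\varphi\in L^2:\ \sigma_m\nabla^m\varphi\ge0\text{ for all }m\in S\},
\]
with derivatives taken in the sense of distributions on $(0,1)$. By (\ref{NIVR}), the minimum distance criterion is
\[
Q_\infty(\varphi):=E\big[E[Y-\varphi(X)\mid Z]^2\big]=\|A(\varphi-\varphi_0)\|_Z^2 .
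\]
Let $B_r(\varphi_0)$ be the open ball of radius $r$ around $\varphi_0$ in $L^2$. As in Scaillet (2016), the problem is \emph{locally ill-posed} at $\varphi_0\in\Theta$ if, for every small $r>0$, some sequence in $\Theta\cap B_r(\varphi_0)$ stays bounded away from $\varphi_0$ while $Q_\infty(\varphi_n)\to0$. We call it \emph{well-posed} at $\varphi_0$ if every sequence in $\Theta$ with $Q_\infty(\varphi_n)\to0$ converges to $\varphi_0$. Here the sequence is not assumed to be bounded.

The answer depends on what happens at the endpoints $e\in\{0,1\}$. Put
\[
\tau_{0,m}:=(-1)^m\sigma_m,\qquad \tau_{1,m}:=\sigma_m,\qquad \tau_e:=\tau_{e,k}.
\]
We say that $e$ is \emph{free} if $\tau_{e,m}=\tau_e$ for all $m\in S$. For $0<t<1$, let
\[
I_e(t):=\{x\in[0,1]:|x-e|<t\},\qquad b_{e,t}(x):=(1-|x-e|/t)^{k-1}\,\ind_{I_e(t)}(x).
\]
Let $K_e(t)$ be the set of functions in $L^2$ of the form $\int_{(0,t]}b_{e,u}\,\nu(du)$, with $\nu$ a nonnegative measure. We have $(-1)^m\nabla^mb_{0,u}\ge0$ and $\nabla^mb_{1,u}\ge0$ for $0\le m\le k$. Hence
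\begin{equation}
\tau_eK_e(t)\subset\Theta\quad\text{if $e$ is free.}\label{spike}
\end{equation}
The strength of the instrument at $e$, and its tendency to confuse the two endpoints, are measured by
\[
\lambda_e:=\liminf_{t\downarrow0}\frac{\|A\ind_{I_e(t)}\|_Z^2}{t},\qquad
\rho:=\lim_{t\downarrow0}\ \sup\big\{\langle Ag_0,Ag_1\rangle_Z:\ g_e\in K_e(t),\ \|Ag_e\|_Z=1\big\}\in[0,1].
\]
If $X'$ is a conditionally independent copy of $X$ given $Z$, then $\|A\ind_{I_e(t)}\|_Z^2$ is the probability that $X$ and $X'$ both fall in $I_e(t)$. So $\lambda_e$ is a tail dependence coefficient of $(X,X')$ when $X$ is uniform.

\begin{proposition}
Let Assumption 1 hold, and consider the conditions:
\begin{itemize}
\item[(a)] some free endpoint $e$ has $\lambda_e=0$;
\item[(b)] both endpoints are free, $k$ is odd, and $\rho=1$.
\end{itemize}
If (a) or (b) holds, the problem is locally ill-posed at every $\varphi_0\in\Theta$. Otherwise it is well-posed at every $\varphi_0\in\Theta$, and $\|\varphi\|\le C\|A\varphi\|_Z$ for all $\varphi\in\Theta$.
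\end{proposition}

Condition (b) is less explicit than (a). We show below that it can be dropped for compact operators and for monotone instruments, but not in general. The proof needs two lemmas. The first localises the representation of multiply monotone functions of Williamson (1956).

\begin{lemma}
Let $\varphi\in\Theta$ and $e\in\{0,1\}$. There are a polynomial $p_e$ of degree less than $k$, with coefficients bounded by $C\|\varphi\|$, and a nonnegative measure $\nu_e$ on $(0,1)$, such that
\begin{equation}
\varphi=p_e+\tau_e\int b_{e,t}\,\nu_e(dt)\quad\text{a.e. on }I_e(2/3).\label{rep}
\end{equation}
Moreover, (i) $\nu_e((t,1))\le Ct^{-1/2}\|\varphi\|$ for $0<t<1$, and (ii) $\int t^{-m}\nu_e(dt)\le C\|\varphi\|$ for every $m\in S$ with $\tau_{e,m}\ne\tau_e$. The constants depend only on $k$.
\end{lemma}

\noindent\textbf{Proof:} By reflection, take $e=0$. The nonnegative distribution $\mu:=\sigma_k\nabla^k\varphi$ is a locally finite measure on $(0,1)$. With the right-continuous version of $\nabla^{k-1}\varphi$, Taylor's formula gives, for $0<x<y<1$,
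\[
\varphi(x)=\sum_{i<k}\nabla^i\varphi(y)\frac{(x-y)^i}{i!}+\tau_0\int_{(x,y]}\frac{(t-x)^{k-1}}{(k-1)!}\,\mu(dt).
\]
Take $x<2/3$ and integrate in $y$ against a fixed smooth probability density $\chi$ with compact support in $(2/3,1)$. The sum becomes a polynomial $p_0$. After integration by parts, its coefficients are scalar products of $\varphi$ with fixed smooth functions. This proves (\ref{rep}), with
\[
\nu_0(dt)=\frac{t^{k-1}}{(k-1)!}\Big(\int_t^1\chi(y)dy\Big)\mu(dt).
\]
For $x<t/2$ and $u>t$ we have $b_{0,u}(x)\ge2^{1-k}$. Thus $|\varphi-p_0|\ge2^{1-k}\nu_0((t,1))$ on $(0,t/2)$, and taking norms gives (i).

In (ii) we have $m<k$. Differentiate (\ref{rep}) $m$ times and use $\sigma_m(-1)^m\tau_0=-1$. For almost every $x<2/3$,
\[
0\le\sigma_m\nabla^m\varphi(x)=\sigma_m\nabla^mp_0(x)-\frac{(k-1)!}{(k-1-m)!}\int_{(x,1)}t^{-m}(1-x/t)^{k-1-m}\nu_0(dt).
\]
The last integral is therefore at most $C\|\varphi\|$. Monotone convergence as $x\downarrow0$ gives (ii). \done

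The second lemma is a local form of a known principle: lower bounds for a positive operator on decreasing functions can be checked on indicators (see Bennett (1986) for matrices).

\begin{lemma}
If $\lambda_e>0$, there is $t_0>0$ such that $\|Ag\|_Z^2\ge\lambda_e\|g\|^2/32$ for all $g\in K_e(t_0)$.
\end{lemma}

\noindent\textbf{Proof:} Choose $t_0$ such that $\|A\ind_{I_e(t)}\|_Z^2\ge\lambda_et/2$ for $t\le t_0$. The function $g$ is nonnegative and nonincreasing in $|x-e|$. So each set $E_i:=\{g>2^i\}$, $i\in\mathbb Z$, is null or agrees a.e. with some $I_e(t)$, $t\le t_0$. Considering the largest $i$ with $2^i<g(x)$, we see that $g\ge\sum_i2^{i-1}\ind_{E_i}$ and $g^2\le16\sum_i4^{i-1}\ind_{E_i}$. Since $A$ preserves nonnegativity, we may drop the cross products, and
\[
\|Ag\|_Z^2\ge\sum_i4^{i-1}\|A\ind_{E_i}\|_Z^2\ge\frac{\lambda_e}2\sum_i4^{i-1}\|\ind_{E_i}\|^2\ge\frac{\lambda_e}{32}\|g\|^2 .
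\]
\done

\noindent\textbf{Proof of Proposition 1:} \emph{Step 1: (a) or (b) implies ill-posedness.} It suffices to find $\psi_n\in\Theta$ with $\|\psi_n\|=1$ and $A\psi_n\to0$. We can then take $\varphi_n=\varphi_0+(r/2)\psi_n$, as in Scaillet (2016). Under (a), we have $\tau_eb_{e,t}\in\Theta$, $\|b_{e,t}\|^2=t/(2k-1)$ and $0\le Ab_{e,t}\le A\ind_{I_e(t)}$. We normalise these functions along a sequence that attains the lower limit $\lambda_e=0$.

Under (b), we have $\tau_0=-\tau_1$. Choose $g_{e,n}\in K_e(1/3)$ with $\|Ag_{e,n}\|_Z=1$ and $\langle Ag_{0,n},Ag_{1,n}\rangle_Z\to1$. The function $\tau_1(g_{1,n}-g_{0,n})$ belongs to $\Theta$ by (\ref{spike}), and its image tends to zero. Its norm is at least $1/\|A\|$, because the two supports are disjoint. We normalise it.

\emph{Step 2: a lower bound on spikes.} Suppose from now on that (a) and (b) both fail. Let $\mathcal F$ be the set of free endpoints. We claim that there are $t_0\in(0,1/3]$ and $c>0$ such that
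\begin{equation}
\|AG\|_Z\ge c\|G\|\quad\text{whenever }G=\sum_{e\in\mathcal F}\tau_eg_e,\quad g_e\in K_e(t_0).\label{coer}
\end{equation}
This is trivial if $\mathcal F$ is empty, and it is Lemma 2 if $\mathcal F$ has one element. Let both endpoints be free. If $k$ is even, then $\tau_0=\tau_1$, so $\|AG\|_Z^2\ge\|Ag_0\|_Z^2+\|Ag_1\|_Z^2$. If $k$ is odd, fix $\rho'\in(\rho,1)$. For small $t_0$ we have $\|AG\|_Z^2\ge(1-\rho')(\|Ag_0\|_Z^2+\|Ag_1\|_Z^2)$. In both cases Lemma 2 gives (\ref{coer}).

\emph{Step 3: well-posedness.} Suppose that $\varphi_n\in\Theta$, $A\varphi_n\to A\varphi_0$ and $\|\varphi_n-\varphi_0\|\ge\varepsilon>0$. Since $\Theta$ is convex, we can move $\varphi_n$ along the segment towards $\varphi_0$ and assume that $\|\varphi_n-\varphi_0\|=\varepsilon$. By injectivity, the only weak limit point of this bounded sequence is $\varphi_0$. Hence $\varphi_n\to\varphi_0$ weakly.

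Let $\nu_{e,n}$ be the measures given by Lemma 1 for $\varphi_n$. Fix $t\le t_0$ and put
\[
g_{e,n}:=\int_{(0,t]}b_{e,u}\,\nu_{e,n}(du),\qquad G_n:=\sum_{e\in\mathcal F}\tau_eg_{e,n},\qquad h_n:=\varphi_n-G_n .
\]
By (\ref{rep}), with $C$ independent of $n$ and $t$,
\begin{equation}
0\le g_{e,n}\le(\tau_e\varphi_n+C)\ind_{I_e(t)}.\label{dom}
\end{equation}
In particular $g_{e,n}\in K_e(t)$. On $I_e(2/3)$, the function $h_n$ has the form (\ref{rep}), with the integral restricted to $(t,1)$ if $e$ is free. The mass of the measure involved is bounded in $n$, by Lemma 1(i) if $e$ is free and by Lemma 1(ii) if it is not. So $(h_n)$ is bounded in supremum norm and in total variation. By Helly's theorem, $h_n\to h$ in $L^2$ along a subsequence.

Put $G:=\varphi_0-h$. Along that subsequence, $G_n\to G$ weakly and $AG_n\to AG$ in norm. The inequalities (\ref{dom}) pass to weak limits, so
\[
\|G\|\le\eta(t):=\big\|(|\varphi_0|+C)\ind_{I_0(t)\cup I_1(t)}\big\|.
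\]
By (\ref{coer}), $\limsup\|G_n\|\le\|AG\|_Z/c\le\|A\|\eta(t)/c$. As $\varphi_n-\varphi_0=(h_n-h)+G_n-G$, we obtain $\varepsilon\le(1+\|A\|/c)\eta(t)$. This holds for all $t\le t_0$, while $\eta(t)\to0$ as $t\downarrow0$, a contradiction. Finally, well-posedness at $\varphi_0=0$ and homogeneity give $\|\varphi\|\le C\|A\varphi\|_Z$ on $\Theta$. \done

We say that the \emph{parity condition} holds if $S$ contains two orders of the same parity with opposite signs. It is equivalent to the absence of a free endpoint. Indeed, such a pair prevents each endpoint from being free. Without such a pair, the even orders share one sign and the odd orders share one sign. Then $1$ is free if these signs agree, $0$ is free if they differ, and both are free if only one parity occurs.

\begin{corollary}
Let Assumption 1 hold and $A$ be compact. The problem is well-posed at every $\varphi_0\in\Theta$ if the parity condition holds, and locally ill-posed at every $\varphi_0\in\Theta$ if it fails.
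\end{corollary}

\noindent\textbf{Proof:} The functions $t^{-1/2}\ind_{I_e(t)}$ tend weakly to zero as $t\downarrow0$, so $\lambda_0=\lambda_1=0$. \done

The corollary extends to infinite $S$. If the parity condition holds, apply it to the larger cone defined by two conflicting orders. Otherwise, use multiples of $\exp(-n|x-e|)$ in Step 1, with $e$ free. Taking all signs positive recovers Proposition 1 of Scaillet (2016), without the bounds on the densities. Increasing concave functions, and nonnegative decreasing convex functions, also give ill-posed problems. Increasing functions with a concave derivative give a well-posed one. So do nonnegative concave functions, a case that is essentially contained in the classical compactness theory.

\begin{corollary}
Let Assumption 1 hold, and let the instrument be monotone, in the sense that $P(X\le x\mid Z=z)$ is nonincreasing in $z$ for every $x$. The problem is well-posed if and only if $\lambda_e>0$ at every free endpoint.
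\end{corollary}

\noindent\textbf{Proof:} It suffices to show that $\lambda_0\lambda_1>0$ implies $\rho=0$. Let $g_e\in K_e(t)$ with $\|Ag_e\|_Z=1$. For small $t$, Lemma 2 gives $\|g_e\|\le C$. The function $Ag_0$ is nonincreasing and $Ag_1$ is nondecreasing, so their covariance is nonpositive. Hence
\[
\langle Ag_0,Ag_1\rangle_Z\le E[g_0(X)]\,E[g_1(X)]\le C\|f_X\ind_{I_0(t)}\|\,\|f_X\ind_{I_1(t)}\|.
\]
Boundedness of $A$ implies $f_X\in L^2$, so the right side tends to zero. \done

Under these assumptions, the inequality of Chetverikov and Wilhelm (2017) for monotone functions therefore holds without truncation exactly when $\lambda_0\lambda_1>0$. Here is a design in which this happens.

\medskip\noindent\textbf{Example 1:} Let $\Lambda$ be the logistic distribution function, $Z$ be uniform, and $X=\Lambda(\Lambda^{-1}(Z)+V)$, with $V$ standard normal and independent of $Z$. Since $\Lambda'(u-v)\le\exp(|v|)\Lambda'(u)$, we have $f_X\le E[\exp|V|]$, so $A$ is bounded. It is injective by completeness of the normal location family. The unconstrained problem is ill-posed, since $A\cos(2\pi n\,\cdot)\to0$ by the Riemann--Lebesgue lemma and dominated convergence. However, the instrument is monotone, and $P(X\in I_e(t)\mid Z)\ge1/2$ when $Z\in I_e(t)$, so that $\lambda_e\ge1/4$. Every cone $\Theta$ thus gives a well-posed problem. In particular, monotonicity alone or convexity alone is enough.

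\medskip\noindent\textbf{Example 2:} Let $Z$ be uniform. Given $Z=z$, let $X=z$ with probability $(1+z(1-z))/2$, and $X=1-z$ otherwise. Then $X$ is uniform. The operator $A$ fixes the functions that are symmetric about $1/2$ and multiplies the antisymmetric ones by $z(1-z)$. So Assumption 1 holds and $\lambda_0=\lambda_1=1/2$. Further, $\|A(b_{0,t}-b_{1,t})\|_Z\le\sqrt2\,t\|b_{0,t}\|$ and $\|Ab_{0,t}\|_Z=\|Ab_{1,t}\|_Z\ge\|b_{0,t}\|/2$, which gives $\rho=1$. Here convexity restores well-posedness and monotonicity does not, so condition (b) cannot be omitted.

\section{Estimation without regularisation}

Fix the law of $(X,Z)$, a function $\varphi_0\in\Theta$ and a radius $r>0$. Let $\mathcal P$ be the set of laws of $(Y,X,Z)$ that have this marginal and satisfy
\[
Y=\varphi(X)+U,\qquad\varphi\in\Theta\cap B_r(\varphi_0),\qquad E[U\mid Z]=0,\qquad E[U^2\mid Z]\le1 .
\]
We observe an i.i.d.\ sample of size $n$. Under the parity condition, $k\ge2$, and both measures in Lemma 1 have mass at most $C\|\varphi\|$. Every $\psi\in\Theta$ then has a continuous version on $[0,1]$, which we always use, and
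\begin{equation}
\|\psi\|_\infty+\mathrm{TV}(\psi)\le C\|\psi\|,\label{BV}
\end{equation}
where $\mathrm{TV}$ denotes total variation. With indicator instruments, as in Dom\'inguez and Lobato (2004), put
\[
Q_n(\psi):=\int_0^1\Big(\frac1n\sum_{i=1}^n\big(Y_i-\psi(X_i)\big)\ind\{Z_i\le z\}\Big)^2dz .
\]
Let $\hat\varphi_n\in\Theta$ be any estimator with $Q_n(\hat\varphi_n)\le\inf_\Theta Q_n+1/n$. It uses no penalty, sieve, bandwidth or norm bound, and no knowledge of the law of $(X,Z)$.

\begin{proposition}
Let Assumption 1 hold. If the parity condition holds, then $\sup_{\mathcal P}P(\|\hat\varphi_n-\varphi\|>\varepsilon)\to0$ for every $\varepsilon>0$. If it fails, then $\sup_{\mathcal P}P(\|\tilde\varphi-\varphi\|\ge r/4)\ge1/2$ for every $n$ and every estimator $\tilde\varphi$.
\end{proposition}

\noindent\textbf{Proof:} Suppose that the parity condition holds. Let $(\Gamma\psi)(z):=E[\psi(X)\ind\{Z\le z\}]$, and let $\Gamma_n$ be its empirical analogue. The operator $\Gamma$ is bounded on $L^2$. It is injective, since $\Gamma\psi=0$ implies $A\psi=0$. By (\ref{BV}), closed bounded subsets of $\Theta$ are compact. So $\|\Gamma\psi\|\ge c\|\psi\|$ on $\Theta$, and the restriction of $\Gamma$ to any such subset has a uniformly continuous inverse.

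Let $F$ and $F_n$ be the true and empirical distribution functions of $(X,Z)$. The identity $\psi(X)=\psi(1)-\int\ind\{X\le x\}d\psi(x)$ and (\ref{BV}) give $\|(\Gamma_n-\Gamma)\psi\|\le\Delta_n\|\psi\|$ on $\Theta$, where $\Delta_n:=C\sup|F_n-F|\to0$ a.s. The function $u_n(z):=n^{-1}\sum_iU_i\ind\{Z_i\le z\}$ satisfies $E\|u_n\|^2\le1/n$, and $Q_n(\psi)=\|u_n-\Gamma_n(\psi-\varphi)\|^2$. Comparing $Q_n(\hat\varphi_n)$ with $Q_n(\varphi)$ yields
\[
\|\Gamma(\hat\varphi_n-\varphi)\|\le2\|u_n\|+n^{-1/2}+\Delta_n(\|\hat\varphi_n\|+\|\varphi\|).
\]
On the event $\{\Delta_n\le c/2,\ \|u_n\|\le1\}$, this inequality and $c\|\hat\varphi_n\|\le\|\Gamma\hat\varphi_n\|$ bound $\|\hat\varphi_n\|$ by a constant. The right side thus tends to zero in probability, uniformly over $\mathcal P$. Uniform continuity of the inverse proves the first claim.

If the parity condition fails, let $e$ be free. Take $U=0$ and the two regression functions $\varphi_0$ and $\varphi_0+(r/2)\tau_eb_{e,t}/\|b_{e,t}\|$, which are at distance $r/2$. They produce the same sample unless some $X_i$ falls in $I_e(t)$. The two probabilities of an error of at least $r/4$ therefore sum to at least $1-nP(X\in I_e(t))$. Let $t\downarrow0$. \done

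The second claim is compatible with Example 1. It comes from spikes that the sample misses altogether, and it applies even when $X=Z$.

\section{Sharp rates under the parity condition}

Suppose that the parity condition holds. Let $j$ be the largest order in $S$ for which $S$ contains a higher order of the same parity and the opposite sign. Put
\[
s:=j+\tfrac12,\qquad d:=k-j\ge2,\qquad a^*:=\frac{s}{2d-1}.
\]
For $a>0$, let $H^a$ be the Sobolev space of order $a$ on $(0,1)$, and $\|\varphi\|_{-a}:=\sup\{\langle\varphi,w\rangle:\|w\|_{H^a}\le1\}$. We use a link condition of the kind in Chen and Reiss (2011). The symbol $\asymp$ means that the ratio of the two sides stays between positive constants.

\bigskip\noindent\textbf{Assumption 2:} \textit{For some $a>0$, we have $\|A\varphi\|_Z\asymp\|\varphi\|_{-a}$ on $L^2$.}\bigskip

Every $a>0$ occurs. Let $X$ be uniform and $Z=\Lambda(X+V)$, where $V$ is independent of $X$ and has the variance-gamma density $f$ with Fourier transform $(1+\xi^2)^{-a/2}$. Extend $\varphi$ by zero and put $f_1:=\ind_{[0,1]}*f\le1$. Then $\|A\varphi\|_Z^2=\int(\varphi*f)^2/f_1$, while $\int(\varphi*f)^2\asymp\|\varphi\|_{-a}^2$. On $[-1,2]$, $f_1$ is bounded away from zero. Elsewhere $|\varphi*f|\le C\|\varphi\|_{-a}f_1$, because $|\nabla^mf(v)|\le C_mf(v)$ for $|v|\ge1$ and all $m$. This gives Assumption 2.

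Define the modulus of continuity (see Bo\c t, Hofmann, and Math\'e (2013)) and the minimax risk by
\begin{align*}
\omega(\delta)&:=\sup\{\|\varphi-\psi\|:\ \varphi,\psi\in\Theta\cap B_r(\varphi_0),\ \|A(\varphi-\psi)\|_Z\le\delta\},\\
R_n&:=\inf_{\tilde\varphi}\ \sup_{\mathcal P}E\|\tilde\varphi-\varphi\|^2 .
\end{align*}

\begin{proposition}
Let Assumptions 1 and 2 and the parity condition hold. For every $\varphi_0\in\Theta$ and $r>0$, we have $\omega(\delta)\asymp\delta^{s/(s+a)}$ as $\delta\downarrow0$, and, as $n\to\infty$,
\[
R_n\asymp\begin{cases}
n^{-2k/(2k+2a+1)}&\text{if }a<a^*,\\
n^{-s/(s+a)}(\log n)^{1-1/d}&\text{if }a=a^*,\\
n^{-s/(s+a)}&\text{if }a>a^*.
\end{cases}
\]
\end{proposition}

For $a<a^*$, the signs alone deliver the usual rate for functions with $k$ derivatives. For $a>a^*$, the endpoints dominate and the rate depends on the constraints only through $j$. For nonnegative, increasing and concave functions, such as production functions, we have $k=2$, $j=0$ and $a^*=1/6$. The three rates are then $n^{-4/(5+2a)}$, $n^{-3/4}(\log n)^{1/2}$ and $n^{-1/(1+2a)}$.

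The law of $(X,Z)$ is fixed in $\mathcal P$, and the estimator that attains the upper bound uses it, together with a bound on $\|\varphi\|$. The lower bound applies a fortiori when this law is unknown. We do not claim that the rate is attainable in that case, or that the estimator of Section 3 attains it.

\medskip
We work with a sufficiently regular orthonormal wavelet basis of $L^2$ (Cohen, Daubechies, and Vial (1993); Gin\'e and Nickl (2016, Section 4.3.5)). It consists of finitely many scaling functions, which we count at the coarsest level $l_0$, and of wavelets $w_{e,l,i}$ with $e\in\{0,1\}$, $l\ge l_0$ and $1\le i\le2^{l-1}$, numbered from the nearer endpoint $e$. There is an integer $D$, and we take $2^{l_0}>6D$, such that:
\begin{itemize}
\item[(W1)] $w_{e,l,i}$ is orthogonal to polynomials of degree less than $k$, and vanishes unless $|x-e|$ belongs to $T_{l,i}:=[(i-D)2^{-l},(i+D)2^{-l}]$;
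\item[(W2)] for $i>D$, $w_{e,l,i}$ is $k$ times continuously differentiable, and $\int|\nabla^kw_{e,l,i}|\le C2^{l(k-1/2)}$;
\item[(W3)] the squared $H^a$ norm is equivalent to the sum of the squared coefficients with weights $4^{la}$.
\end{itemize}
By duality and Assumption 2, $\|A\varphi\|_Z^2$ is equivalent to the same sum with weights $4^{-la}$. We refer to this also as (W3). At each level, a point belongs to at most $2D+1$ intervals $T_{l,i}$, and $1+2^lt\asymp i$ for positive $t\in T_{l,i}$. The next two lemmas describe $\Theta$ in this basis, from outside and from inside.

\begin{lemma}
For $\varphi\in\Theta$ there are nonnegative measures $\pi_0,\pi_1$ on $(0,1)$, of mass at most $C\|\varphi\|$, such that $\theta_{e,l,i}:=\langle\varphi,w_{e,l,i}\rangle$ satisfies
\begin{equation}
|\theta_{e,l,i}|\le C2^{-ls}i^{1-d}\pi_e(T_{l,i}),\qquad\text{and hence}\qquad\sum_{l>L}\sum_{e,i}\theta_{e,l,i}^2\le C4^{-Ls}\|\varphi\|^2.\label{coef}
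\end{equation}
\end{lemma}

\noindent\textbf{Proof:} Let $j'>j$ be an order in conflict with $j$. For each $e$, one of $\tau_{e,j}$ and $\tau_{e,j'}$ differs from $\tau_e$. By Lemma 1(ii), $\pi_e(dt):=t^{-j}\nu_e(dt)$ has mass at most $C\|\varphi\|$. The support of $w_{e,l,i}$ lies in $I_e(2/3)$, so (\ref{rep}) and (W1) give $\theta_{e,l,i}=\tau_e\int t^j\langle b_{e,t},w_{e,l,i}\rangle\pi_e(dt)$. If $t\notin T_{l,i}$, then $b_{e,t}$ agrees on that support with a polynomial of degree less than $k$, and the scalar product vanishes. If $t\in T_{l,i}$, then $0\le b_{e,t}\le\min\{1,(2D2^{-l}/t)^{k-1}\}$ there. Since $\int|w_{e,l,i}|\le C2^{-l/2}$, we get
\[
t^j|\langle b_{e,t},w_{e,l,i}\rangle|\le C2^{-ls}(2^lt)^j(1+2^lt)^{1-k}\le C2^{-ls}i^{1-d}.
\]
This is the first bound. It implies $\sum_{e,i}|\theta_{e,l,i}|\le C2^{-ls}\|\varphi\|$, and the second follows. \done

By the choice of $j$, the orders in $S$ above $j$ do not satisfy the parity condition, so they leave an endpoint free. After a reflection, we may assume that $\tau_{0,m}=\tau_0$ for all $m\in S$ with $m>j$.

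\begin{lemma}
For every $C_0>0$ there is $c_0>0$ with the following property. Let $\alpha_l\ge0$, and let $0\le N_l\le2^{l-2}$ be integers, finitely many of them nonzero, with $\sum_l\alpha_l2^{ls}N_l^d\le C_0$. Then there is a function $g$ such that, for all signs $\xi_{l,i}\in\{-1,1\}$, the function
\[
\psi_\xi:=g+c_0h_\xi,\qquad\text{where}\quad h_\xi:=\sum_l\sum_{i=D+1}^{D+N_l}\xi_{l,i}\,\alpha_l\,w_{0,l,i},
\]
belongs to $\Theta$ and satisfies $\|\psi_\xi\|_\infty\le\min(r,1)/2$.
\end{lemma}

\noindent\textbf{Proof:} Let $H:=\sum\alpha_l|\nabla^kw_{0,l,i}|$, summed over the same indices. By (W1) and (W2),
\[
\int_0^1t^{d-1}H(t)dt\le C\sum_l\alpha_lN_l(N_l2^{-l})^{d-1}2^{l(k-1/2)}=C\sum_l\alpha_l2^{ls}N_l^d\le C_1,
\]
where $C_1:=CC_0$. Put $(Jf)(x):=\int_x^1(t-x)^{k-1}f(t)dt/(k-1)!$. As $h_\xi$ vanishes near $1$, we have $h_\xi=(-1)^kJ\nabla^kh_\xi$. Therefore $\tau_0JH+h_\xi=\tau_0JH_\xi$ for a function $H_\xi$ with $0\le H_\xi\le2H$. Since $(-1)^m\nabla^mJH_\xi\ge0$ for $m\le k$, the function $\tau_0JH_\xi$ satisfies all the constraints of order above $j$. For $0\le m\le j$, we have $|\nabla^mJH_\xi|\le2\int t^{k-1-m}H(t)dt\le2C_1$.

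Choose a polynomial $p$ of degree at most $j$ with $\sigma_m\nabla^mp\ge2C_1$ on $[0,1]$ for all $m\in S$, $m\le j$. This is done by fixing its coefficients in decreasing order of degree. Then $p+\tau_0JH+h_\xi$ belongs to $\Theta$ and is bounded by $\|p\|_\infty+2C_1$. Take $c_0$ small and $g:=c_0(p+\tau_0JH)$. \done

\noindent\textbf{Proof of Proposition 3:} \emph{Step 1: the modulus.} For $\varphi,\psi$ as in the definition of $\omega(\delta)$, apply (W3) up to level $L$ and (\ref{coef}) beyond it. We get $\|\varphi-\psi\|^2\le C(4^{La}\delta^2+4^{-Ls})$, and $2^L\asymp\delta^{-1/(s+a)}$ gives the upper bound. Conversely, use Lemma 4 with a single level $l$, $N_l=1$ and $\alpha_l=2^{-ls}$. The two functions $\varphi_0+\psi_\xi$ are at distance $2c_02^{-ls}$, and their images are at distance at most $C2^{-l(s+a)}$. The smallest $l$ with $C2^{-l(s+a)}\le\delta$ gives the lower bound.

\emph{Step 2: the relevant levels.} Put
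\[
\varepsilon_l:=2^{la}n^{-1/2},\qquad M_l:=(\varepsilon_l2^{ls})^{-1/d},\qquad v_l:=M_l\varepsilon_l^2 .
\]
Choose integers with $2^{l_1}\asymp n^{1/(2k+2a+1)}$ and $2^{l_2}\asymp n^{1/(2s+2a)}$. Then $l_2-l_1\asymp\log n$, and
\[
M_{l_1}\asymp2^{l_1},\qquad M_{l_2}\asymp1,\qquad v_{l_1}\asymp n^{-2k/(2k+2a+1)},\qquad v_{l_2}\asymp n^{-s/(s+a)}.
\]
The sequence $M_l$ decreases geometrically. The sequence $v_l$ is geometric with ratio $2^{((2d-1)a-s)/d}$, so it decreases if $a<a^*$, is constant if $a=a^*$, and increases if $a>a^*$. We have to show that $R_n\asymp\max(v_{l_1},v_{l_2})$ if $a\ne a^*$, and that $R_n\asymp v_{l_2}(\log n)^{1-1/d}$ if $a=a^*$.

\emph{Step 3: the lower bound on the risk.} Use Lemma 4 with $\alpha_l=\varepsilon_l$. Its condition reads $\sum_l(N_l/M_l)^d\le C_0$. Following Chen and Reiss (2011), we take a Gaussian reduced form:
\[
Y=\varphi_0(X)+(A\psi_\xi)(Z)+V,\qquad V\sim N(0,1/2)\text{ independent of }(X,Z).
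\]
This law belongs to $\mathcal P$, with $\varphi=\varphi_0+\psi_\xi$. Indeed, $U=(A\psi_\xi)(Z)-\psi_\xi(X)+V$ has conditional mean zero and conditional variance at most $3/4$. If $\xi$ and $\xi'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of the two samples is $n\|A(\psi_\xi-\psi_{\xi'})\|_Z^2\le C$, by (W3). The two error probabilities of any test between them thus sum to at least $\exp(-C)/2$. Assouad's argument (Tsybakov (2009, Chapter 2)), which averages over $\xi$ and sums over the orthonormal coordinates, gives $R_n\ge c\sum_lN_l\varepsilon_l^2$.

The single level $l_1$ with $N_{l_1}=2^{l_1-2}$ yields $R_n\ge cv_{l_1}$. The single level $l_2$ with $N_{l_2}=1$ yields $R_n\ge cv_{l_2}$. If $a=a^*$, take $N_l=\lfloor M_l(\log n)^{-1/d}\rfloor$ for $l_1\le l\le(l_1+l_2)/2$. In this range $c2^{l_1/2}\le M_l\le C2^{l_1}$, so that $N_l\asymp M_l(\log n)^{-1/d}$ and $N_l\le2^{l-2}$ for large $n$. The number of levels is of order $\log n$. Hence the condition of Lemma 4 holds, and $R_n\ge cv_{l_2}(\log n)^{1-1/d}$.

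\emph{Step 4: estimation of one coefficient.} We combine wavelet--vaguelette thresholding (Donoho (1995)) with the median of means (Nemirovsky and Yudin (1983)). Let $w$ be a basis function at level $l$. By (W3), $|\langle\psi,w\rangle|\le C2^{la}\|A\psi\|_Z$ for all $\psi\in L^2$. The Riesz theorem gives $q\in L^2(Z)$ with $\|q\|_Z\le C2^{la}$ and $\langle\psi,w\rangle=\langle A\psi,q\rangle_Z$ for all $\psi$. So $Yq(Z)$ has mean $\theta:=\langle\varphi,w\rangle$. By (\ref{BV}), $E[Y^2\mid Z]\le C$, and the variance of $Yq(Z)$ is at most $C_2^24^{la}$ for a constant $C_2$, uniformly over $\mathcal P$.

For an odd integer $\beta$ with $3\le\beta\le n$, form $\beta$ disjoint blocks of $\lfloor n/\beta\rfloor$ observations. Let $\bar\theta$ be the median of the block averages of $Yq(Z)$, and put
\[
\gamma:=4C_2\sqrt{2\beta}\,\varepsilon_l,\qquad\hat\theta:=\mathrm{sign}(\bar\theta)(|\bar\theta|-\gamma)_+ .
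\]
Each block average has variance at most $\gamma^2/16$. If $|\bar\theta-\theta|>y$, at least half of the averages deviate from $\theta$ by more than $y$. By Chebyshev's inequality and independence, this has probability at most $2^\beta(\gamma/(4y))^\beta$ for $y\ge\gamma$. Integration gives
\[
E\big[(|\bar\theta-\theta|-\gamma)_+^2\big]\le2^{1-\beta}\gamma^2/(\beta-2)\le C2^{-\beta}\varepsilon_l^2 .
\]
If $|\bar\theta-\theta|\le\gamma$, then $|\hat\theta-\theta|\le\min(|\theta|,2\gamma)$. As soft thresholding is 1-Lipschitz, in general we have $|\hat\theta-\theta|\le\min(|\theta|,2\gamma)+(|\bar\theta-\theta|-\gamma)_+$. Therefore
\begin{equation}
E(\hat\theta-\theta)^2\le C\big\{\min(\theta^2,\beta\varepsilon_l^2)+2^{-\beta}\varepsilon_l^2\big\}.\label{one}
\end{equation}

\emph{Step 5: the upper bound on the risk.} Let $\kappa:=(\log n)^{1/d}$ if $a=a^*$, and $\kappa:=1$ otherwise. Put $\bar N_l:=M_l/\kappa$. We estimate the scaling coefficients by sample means, and the coefficients above level $l_2$ by zero. By (\ref{coef}), these contribute at most $C/n+C4^{-l_2s}\le Cv_{l_2}$ to the risk. For $l\le l_2$, we estimate $\theta_{e,l,i}$ as in Step 4, taking for $\beta$ the smallest odd integer with
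\[
\beta\ge3+2\max\{0,\log_2(i/\bar N_l)\}.
\]
Then $\beta\le C\log n\le n$ for large $n$. If $i\le\bar N_l$, the bound (\ref{one}) is at most $C\varepsilon_l^2$. If $i>\bar N_l$, then $2^{-\beta}\le(\bar N_l/i)^2$ and $\beta\le Ci/\bar N_l$. Using (\ref{coef}), the identity $2^{-ls}=\varepsilon_l\kappa^d\bar N_l^d$, and $d\ge2$, we find
\[
\min(\theta_{e,l,i}^2,\beta\varepsilon_l^2)\le\sqrt\beta\,\varepsilon_l|\theta_{e,l,i}|\le C\varepsilon_l^2\kappa^d\bar N_l(\bar N_l/i)^{1/2}\pi_e(T_{l,i}).
\]
So level $l$ contributes at most
\begin{equation}
C\varepsilon_l^2\min(2^l,\bar N_l)(1+\kappa^d\zeta_l),\qquad\zeta_l:=\sum_e\ \sum_{\bar N_l<i\le2^{l-1}}(\bar N_l/i)^{1/2}\pi_e(T_{l,i}),\label{level}
\end{equation}
where we used that $\zeta_l=0$ if $\bar N_l\ge2^l$.

The measures $\pi_e$ are the same at all levels, and this makes the $\zeta_l$ summable. Indeed, for positive $t\in T_{l,i}$ we have $\bar N_l/i\asymp y_l(t):=\bar N_l/(1+2^lt)$, and $y_{l+1}(t)\le2^{-(s+a)/d}y_l(t)$. Hence
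\[
\sum_l\zeta_l\le C\sum_e\int\sum_ly_l(t)^{1/2}\,\ind\{y_l(t)\le C\}\,\pi_e(dt)\le C .
\]
If $a\ne a^*$, the sum of (\ref{level}) over $l\le l_2$ is thus at most
\[
C\sum_{l\le l_1}2^l\varepsilon_l^2+C\sum_{l_1<l\le l_2}v_l\le C\max(v_{l_1},v_{l_2}).
\]
If $a=a^*$, then $\varepsilon_l^2\bar N_l=v_{l_2}/\kappa$ for every $l$. The sum is at most $Cv_{l_2}(l_2+\kappa^d)/\kappa\le Cv_{l_2}(\log n)^{1-1/d}$. These bounds match those of Step 3. \done

\section*{References}
{\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bennett, G. (1986). Lower bounds for matrices. \textit{Linear Algebra and its Applications} 82, 81--98.

Bo\c t, R. I., B. Hofmann, and P. Math\'e (2013). Regularizability of ill-posed problems and the modulus of continuity. \textit{Zeitschrift f\"ur Analysis und ihre Anwendungen} 32, 299--312.

Chen, X., and D. Pouzo (2012). Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals. \textit{Econometrica} 80, 277--321.

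Chen, X., and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. \textit{Econometric Theory} 27, 497--521.

Chetverikov, D., and D. Wilhelm (2017). Nonparametric instrumental variable estimation under monotonicity. \textit{Econometrica} 85, 1303--1320. The inequality discussed here is Theorem 1 of arXiv:1507.05270.

Cohen, A., I. Daubechies, and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. \textit{Applied and Computational Harmonic Analysis} 1, 54--81.

Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011). Nonparametric instrumental regression. \textit{Econometrica} 79, 1541--1565.

Dom\'inguez, M., and I. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. \textit{Econometrica} 72, 1601--1615.

Donoho, D. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \textit{Applied and Computational Harmonic Analysis} 2, 101--126.

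Gin\'e, E., and R. Nickl (2016). \textit{Mathematical Foundations of Infinite-Dimensional Statistical Models}. Cambridge University Press.

Grasmair, M., O. Scherzer, and A. Vanhems (2013). Nonparametric instrumental regression with non-convex constraints. \textit{Inverse Problems} 29. arXiv:1209.0304.

Hall, P., and J. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. \textit{Annals of Statistics} 33, 2904--2929.

Jongbloed, G., and F. van der Meulen (2009). Estimating a concave distribution function from data corrupted with additive noise. \textit{Annals of Statistics} 37. arXiv:0904.0091.

Matzkin, R. (1994). Restrictions of economic theory in nonparametric methods. In \textit{Handbook of Econometrics}, Vol.\ 4. Elsevier.

Nemirovsky, A., and D. Yudin (1983). \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley.

Newey, W., and J. Powell (2003). Instrumental variable estimation of nonparametric models. \textit{Econometrica} 71, 1565--1578.

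Scaillet, O. (2016). On ill-posedness of nonparametric instrumental variable regression with convexity constraints. arXiv:1612.04969.

Tikhonov, A., A. Goncharsky, V. Stepanov, and A. Yagola (1995). \textit{Numerical Methods for the Solution of Ill-Posed Problems}. Kluwer.

Tsybakov, A. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

Williamson, R. (1956). Multiply monotone functions and their Laplace transforms. \textit{Duke Mathematical Journal} 23, 189--207.
\par}

\end{document}
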